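# How Large Can Negative Weights Make the Effective Receptive Field?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear, single-channel, stride-one convolutional networks that repeat one real $k\times k$ kernel for $n$ layers. With nonnegative weights, the effective receptive field covers $O(n)$ of the $\Theta(n^2)$ pixels in the theoretical receptive field. We determine how far negative weights can raise this exponent. For each odd $k\ge3$ we construct a kernel whose effective receptive field has $\Theta(n^{2-1/(k-1)})$ pixels, and we prove that no fixed real $k\times k$ kernel has a larger exponent. The upper bound needs no nondegeneracy assumption and comes from Nadel's vanishing theorem. We also prove a weaker bound for untied layers, when each has operator norm at most one and the gradient decays at most polynomially.

## 1 Introduction

A unit in a deep convolutional network (CNN) is connected to a large region of the image, but it may respond to only a small part of that region. Luo, Li, Urtasun and Zemel [1] called this part the *effective receptive field* (ERF). Their basic model is a linear, single-channel stack of $n$ identical convolutions. For positive weights the input gradient is, up to scale, the law of a random walk. It therefore forms a Gaussian of width $\sqrt n$ inside a theoretical receptive field of width proportional to $n$.

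They left the analysis of negative weights open. They also proposed choosing the weights so as to enlarge the ERF, which gains only a constant factor among nonnegative kernels. Together these raise an extremal question: how large can the ERF be if the kernel is allowed arbitrary real weights?

Signs change the exponent already for $3\times3$ kernels. Repeating

$$w=\frac18\begin{pmatrix}-1&0&1\\ 2&4&2\\ -1&0&1\end{pmatrix}\tag{1}$$

spreads the gradient over $\Theta(n^{3/2})$ pixels, and we prove that no real $3\times 3$ kernel has a larger exponent. For every odd $k\ge 3$ the optimal exponent is $2-1/(k-1)$. Thus larger kernels bring the exponent arbitrarily close to $2$, but no fixed kernel in this model covers a constant fraction of the theoretical field.

The main difficulty is the upper bound. At large depth only the frequencies with nearly maximal gain survive. In two dimensions the maximum can be attained on curves or at highly degenerate points, where the known limit theorems do not apply. We show that a very flat maximum forces the phase of the kernel to degenerate too, so the additional surviving frequencies are sent to nearly the same pixels.

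Section 2 gives the construction and Section 3 the matching bound. Section 4 treats untied layers, and Section 5 discusses earlier work.

## 2 Effective Receptive Fields with Negative Weights

Pixels are indexed by $p\in\mathbb Z^2$. A kernel is a nonzero real function on a fixed $k\times k$ window containing the origin, centered when $k$ is odd. Throughout, $k\ge3$ and $m=k-1$. The gradient of the central output with respect to the input is the convolution power $g_n=w^{*n}$.

We write $\|\cdot\|$ for the $\ell^2$ norm and call $g(p)^2$ the energy of pixel $p$. For $0<\gamma<1$, the *ERF area* is

$$A_\gamma(g)=\min\Big\{|E|:\ \sum_{p\in E}g(p)^2\ge\gamma\|g\|^2\Big\}.$$

For positive kernels $A_\gamma(g_n)=\Theta(n)$. The experiments in [1] instead count pixels above a fixed fraction of the central value. Our construction is large in that sense as well.

Let $\mathbb T^2$ be the frequency torus with normalized measure, and write $\omega=(x,y)$. The *symbol* of $w$ is $V(\omega)=\sum_q w(q)e^{iq\cdot\omega}$, so that

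$$g_n(p)=\int V^ne^{-ip\cdot\omega}\,d\omega .$$

Rescaling $w$ does not affect $A_\gamma$, so we take $\max|V|=1$. Set

$$F=1-|V|^2,\qquad \theta=\arg V,\qquad H=\det\nabla^2\theta .$$

The derivatives of $\theta$ are well defined wherever $V\ne0$.

The function $F$ is a nonnegative trigonometric polynomial of degree at most $m$ in each variable. Any such polynomial has second derivatives $O(\max F)$, so Taylor's formula gives

$$|\nabla F|^2\le C(\max F)\,F. \tag{2}$$

We call a quantity *negligible* if it is $O(n^{-N})$ for every $N$, uniformly in $p$.

### 2.1 Where each frequency lands

Frequency $\omega$ contributes mainly to pixels near $n\nabla\theta(\omega)$. We need a form of this standard principle that also allows different layers.

Take at most $n$ symbols $V_l$ of $k\times k$ kernels, with $|V_l|\le1$. Let $\chi$ be a smooth function on whose support every $F_l\le\frac12$. Put

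$$W=\prod_lV_l,\qquad \Phi=\frac1n\sum_lF_l,\qquad v=\frac1n\sum_l\nabla\theta_l,\qquad h(p)=\int\chi We^{-ip\cdot\omega}d\omega .$$

Write $\tilde\nabla=n^{-1/2}\nabla$ and $b=\sqrt n\,(v-p/n)$. The operator $(1-ib\cdot\tilde\nabla)/(1+|b|^2)$ fixes the function $(W/|W|)e^{-ip\cdot\omega}$. All $\tilde\nabla$-derivatives of $b$ of positive order are bounded. Hence the coefficients of this operator, and all their $\tilde\nabla$-derivatives, are $O((1+|b|)^{-1})$.

The amplitude is $\chi e^{-\Psi}$, where $\Psi=-\log|W|\ge n\Phi/2$. By (2) and Cauchy–Schwarz, $|\tilde\nabla\Psi|\le C\sqrt\Psi$. The higher $\tilde\nabla$-derivatives of $\Psi$ are bounded. So each $\tilde\nabla$-derivative of the amplitude is $O(e^{-\Psi/2})$. Integrating by parts $N$ times proves the following.

**Lemma 1.** *With $C$ depending only on $k,\chi,N$,*

$$|h(p)|\le C\int_{\operatorname{supp}\chi}e^{-n\Phi/4}\big(1+\sqrt n\,|v-p/n|\big)^{-N}d\omega. \tag{3}$$

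*In particular, fix $0<\varepsilon<1$ and put $t=n^{\varepsilon-1}$ and $r=\sqrt t$. Then $h(p)$ is negligible unless $p/n$ is within distance $r$ of $v(\{\Phi\le t\}\cap\operatorname{supp}\chi)$.*

For $n$ identical layers, $\Phi=F$ and $v=\nabla\theta$.

### 2.2 Kernels that preserve a circle of frequencies

We want the gain to equal one on the circle $x=0$ and to fall off slowly from it, while $\nabla\theta$ varies along it. Let $k$ be odd and write $s=\sin^m(x/2)$. We construct kernels with

$$\tfrac14s\le F\le2s,\qquad V=1+iax\cos y+O(x^2)\quad\text{for some }a>0. \tag{4}$$

**Case $k=3$:** The kernel (1) has symbol $V=\cos^2(x/2)+\frac i2\sin x\cos y$. Hence $|V|^2=(1-s)(1-s\sin^2y)$, and (4) holds with $a=\frac12$.

**Case $k>3$:** Let $Q(z)=\prod_j(1-z/\zeta_j)$, where $\zeta_j$ runs over the $m/2$ roots of $1+(-z^2)^{m/2}$ in the left half-plane. This is the Butterworth polynomial [2]. It has real coefficients and satisfies $Q'(0)>0$ and $|Q(iY)|^2=1+Y^m$ for real $Y$.

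Choose $0<\eta\le\frac14$ so that $\frac34\le\operatorname{Re}Q(iY)\le2$ whenever $|Y|\le\eta$. Define

$$V=Q(iY)-\tfrac12s,\qquad Y=\eta\sin x\cos y .$$

This has degree at most $m/2$ in each variable and satisfies $V(-\omega)=\overline{V(\omega)}$. It is therefore the symbol of a real $k\times k$ kernel. We have

$$F=s\operatorname{Re}Q(iY)-\tfrac14s^2-Y^m,\qquad 0\le Y^m\le(2\eta)^ms\le\tfrac14s .$$

So (4) holds with $a=\eta Q'(0)$.

### 2.3 The size of their receptive fields

Assume (4) and let $\delta=n^{-1/m}$. Parseval's identity gives $\|g_n\|^2=\int(1-F)^n=\Theta(\delta)$. Also $\theta=ax\cos y+O(x^2)$, so

$$\nabla\theta(0,y)=(a\cos y,0),\qquad H(0,y)=-a^2\sin^2y. \tag{5}$$

**Upper bound.** Since $\partial_yV=O(|x|)$,

$$\sum_pp_2^2\,g_n(p)^2=n^2\int|V|^{2n-2}|\partial_yV|^2=O(n^2\delta^3).$$

It follows that

$$\sum_{|p_2|>Mn\delta}g_n(p)^2\le CM^{-2}\delta. \tag{6}$$

On the support of $g_n$ we have $|p_1|\le mn$. Taking $M$ large gives $A_\gamma(g_n)=O(n^2\delta)$.

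**Lower bound.** Fix $0<\beta<1$. By (5), the set $\{x=0,\ |\sin y|\ge\beta\}$ is covered by finitely many discs on each of which $F\le\frac12$, the map $\nabla\theta$ is injective, and $|H|$ is bounded below. Choose smooth cutoffs in these discs whose sum $\chi$ takes values in $[0,1]$ and equals $1$ near that set.

Let $h$ have symbol $\chi V^n$. On each disc apply (3) with $N=3$ and change variables to $\nabla\theta$. This gives $|h(p)|\le C_\beta/n$ for all $p$. By (4),

$$\|g_n-h\|^2=\int(1-\chi)^2(1-F)^n\le C\beta\delta+o(\delta),$$

with $C$ independent of $\beta$. Every set $E$ of pixels therefore satisfies

$$\sum_{p\in E}g_n(p)^2\le2C_\beta^2|E|/n^2+2C\beta\delta+o(\delta).$$

Taking $\beta$ small in terms of $\gamma$ gives $A_\gamma(g_n)=\Omega(n^2\delta)$.

**Comparison with the central pixel.** First we check that $g_n(0)=O(1/n)$. Use the decomposition above with $\beta=\frac12$. On the part of $\operatorname{supp}(1-\chi)$ close to $x=0$ we have $|\partial_x\theta|\ge a/2$, so by (3) its contribution at $p=0$ is negligible. Frequencies bounded away from $x=0$ contribute exponentially little.

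Next, fix $K>0$. We show that the pixels with $|g_n|>K/n$ hold a fraction of the energy that is bounded away from zero. Take a smooth $0\le\chi\le1$ supported in $\{|x|\le\beta^2,\ |y|\le\beta\}$ and equal to $1$ on the concentric rectangle with half the side lengths. Let $h$ have symbol $\chi V^n$. In what follows, $n$ is large in terms of the small number $\beta$, and the displayed constants do not depend on $\beta$. We have

$$\langle g_n,h\rangle=\int\chi|V|^{2n}\ge\|h\|^2\ge c\beta\delta .$$

On $\operatorname{supp}\chi$ we have $|\partial_x\theta-a|\le C_1\beta^2$. So $h$ is negligible outside the strip $|p_1/n-a|\le2C_1\beta^2$. By Cauchy–Schwarz, $g_n$ has energy at least $c'\beta\delta$ in this strip.

Apply (6) with $M=C_2\beta^{-1/2}$ and $C_2$ large. We obtain a rectangle of at most $C\beta^{3/2}n^2\delta$ pixels with energy at least $c'\beta\delta/2$. Its pixels with $|g_n|\le K/n$ have energy at most $CK^2\beta^{3/2}\delta$, which is below $c'\beta\delta/4$ for small $\beta$. This proves the claim. The lower bound on $A_\gamma$ now shows that $\Omega(n^2\delta)$ pixels exceed $K/n$.

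We have proved the following.

**Theorem 1.** *For each odd $k\ge3$ there is a real $k\times k$ kernel such that, for every fixed $0<\gamma<1$,*

$$A_\gamma(g_n)=\Theta\big(n^{2-1/(k-1)}\big).$$

*For every fixed $c>0$, it also has $\Omega(n^{2-1/(k-1)})$ pixels with $|g_n(p)|>c|g_n(0)|$. For $k=3$ one can take the kernel (1).*

## 3 The Limit for Arbitrary Kernels

Now let $w$ be any real $k\times k$ kernel. If $F\equiv0$, then $V$ is an invertible Laurent polynomial, hence a monomial, and $g_n$ occupies one pixel. We assume $F\not\equiv0$.

### 3.1 Reduction to an integral

Take $t,r$ as in Lemma 1, with $n$ large. Define

$$R_t=\nabla\theta(\{F\le t\}),\qquad E_n=\{p\in\mathbb Z^2:\operatorname{dist}(p/n,R_t)\le r\}.$$

Apply Lemma 1 with a cutoff equal to $1$ on $\{F\le\frac14\}$. It shows that $g_n$ is negligible outside $E_n$.

The sets $R_t$ are uniformly bounded and form a semialgebraic family. By the Tarski–Seidenberg theorem, the boundary of $R_t$ lies in the zero set of a nonzero polynomial whose degree is bounded independently of $t$. Inside a fixed disc, the $2r$-neighborhood of such a zero set has area $O(r)$, with a constant depending only on the degree and the disc [3]. The area formula now gives

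$$|E_n|\le Cn^2\Big(r+\int_{F\le t}|H|\Big). \tag{7}$$

The rest of this section proves that

$$\int_{F\le1/2}|H|\,F^{-\lambda}<\infty\qquad\text{for every rational }0<\lambda<1/m. \tag{8}$$

The factor $H$ is essential. For example, $F=\sin^{2m}(x/2)$ is possible, and then $F^{-\lambda}$ alone is integrable only for $\lambda<1/(2m)$.

We pass to complex frequencies $z_1=e^{ix}$, $z_2=e^{iy}$. Let $\iota(z)=(1/z_1,1/z_2)$ and $V^*=V\circ\iota$. Since the weights are real, $F=1-VV^*$. The polynomial $(z_1z_2)^mF$ defines an effective divisor $D$ of bidegree $(2m,2m)$ on $X=\mathbb P^1\times\mathbb P^1$, and $D$ is invariant under $\iota$.

With $d_j=z_j\,\partial/\partial z_j$, the components of $\nabla\theta$ and the determinant $H$ extend as

$$v_j=\frac12\Big(\frac{d_jV}{V}-\frac{d_jV^*}{V^*}\Big),\qquad H=-\det(d_iv_j).$$

These functions are holomorphic on the part of $(\mathbb C^*)^2$ where $F\neq1$, and in particular near $D\cap(\mathbb C^*)^2$. They satisfy $v_j\circ\iota=v_j$.

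### 3.2 Curves of high multiplicity

Let $\Gamma$ be an irreducible component of $D$ that meets $(\mathbb C^*)^2$ and has multiplicity $\mu>m$. We show that $v_1$ and $v_2$ are constant on $\Gamma$.

The bidegree of $\Gamma$ is at most $(1,1)$. Thus $\Gamma\cong\mathbb P^1$, and each coordinate $z_j$ is either constant or of degree one on $\Gamma$. Fix one of the finitely many points of $\Gamma$ outside $(\mathbb C^*)^2$, and let $\tau$ be a local parameter there. For nearby $\zeta\in\Gamma$, set

$$f(u)=F(u\zeta_1,\zeta_2),\qquad |u-1|\le\tfrac12 .$$

We claim that $|f|\le C|\tau|^{-m}$. There are two cases.

- If only one coordinate of the fixed point lies in $\{0,\infty\}$, that coordinate of $\zeta$ has modulus $\Theta(|\tau|^{\pm1})$. The claim follows because $F$ has degree at most $m$ in it.
- If both do, use the affine coordinates $s_j=z_j^{\pm1}$ centered at that point. There $F=(s_1s_2)^{-m}P^\mu G$, where $P,G$ are polynomials and $P(0)=0$. At $(u\zeta_1,\zeta_2)$ both $|s_j|$ are $\Theta(|\tau|)$. Hence $|f|\le C|\tau|^{\mu-2m}\le C|\tau|^{-m}$.

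The function $f$ vanishes to order at least $\mu$ at $u=1$. The Schwarz lemma gives

$$|f(u)|\le C|\tau|^{-m}(2|u-1|)^\mu .$$

So $|f|<1$ on the disc $|u-1|<\rho$, where $\rho=c|\tau|^{m/\mu}$. Neither $V(u\zeta_1,\zeta_2)$ nor $V^*(u\zeta_1,\zeta_2)$ can vanish in that disc.

Each of these is a fixed power $u^e$ times a polynomial with at most $m$ roots $u_i$. Its logarithmic derivative at $u=1$ is therefore

$$e+\sum_i\frac1{1-u_i}=O(1/\rho). \tag{9}$$

Thus $v_1=O(|\tau|^{-m/\mu})$ along $\Gamma$. Since $m/\mu<1$, the singularity at $\tau=0$ is removable. So $v_1$ extends holomorphically to all of $\Gamma$ and is constant. The same argument applies to $v_2$. The differential of $(v_1,v_2)$ therefore annihilates the tangent to $\Gamma$, which gives:

**Lemma 2.** *In $(\mathbb C^*)^2$, the function $H$ vanishes on every component of $D$ of multiplicity greater than $m$.*

### 3.3 All other singularities

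Multiplier ideals let us handle the remaining singularities without classifying them. Let $\Delta$ be an effective $\mathbb Q$-divisor on a smooth complex projective surface $X$, and let $\pi:X'\to X$ be a log resolution. The multiplier ideal is

$$\mathcal J(\Delta)=\pi_*\mathcal O_{X'}\big(K_{X'/X}-\lfloor\pi^*\Delta\rfloor\big).$$

It does not depend on $\pi$. We use three standard facts [4, §9.2 and Theorem 9.4.8].

1. If $\Lambda$ is an effective integral divisor, then $\mathcal J(\Delta+\Lambda)=\mathcal J(\Delta)\otimes\mathcal O(-\Lambda)$.
2. If $\lfloor\Delta\rfloor=0$, then $\mathcal J(\Delta)$ is trivial outside a finite set.
3. (Nadel vanishing.) If $L$ is an integral divisor and $L-\Delta$ is ample, then $H^1(X,\mathcal O(K_X+L)\otimes\mathcal J(\Delta))=0$.

Fix a rational $0<\lambda<1/m$. Put $\Lambda=\lfloor\lambda D\rfloor$ and $\Delta=\lambda D-\Lambda$. Every coefficient of $\lambda D$ is at most $2m\lambda<2$, so $\Lambda$ is reduced. Its components have multiplicity at least $1/\lambda>m$ in $D$. Let $Z$ be the finite scheme defined by $\mathcal J(\Delta)$.

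Take $L=-K_X-\Lambda$. Then $L-\Delta=-K_X-\lambda D$ has bidegree $(2-2m\lambda,\,2-2m\lambda)$ and is ample. By Nadel vanishing, the restriction map

$$H^0(X,\mathcal O(-\Lambda))\longrightarrow H^0(Z,\mathcal O(-\Lambda)|_Z)$$

is onto. The dimension of the target is the length of $Z$.

**Case $\Lambda\ne0$:** The source is zero, so $Z$ is empty. Then $\mathcal J(\lambda D)$ is the ideal of the reduced curve $\Lambda$. By Lemma 2, $H$ vanishes on this curve in $(\mathbb C^*)^2$.

**Case $\Lambda=0$:** The source has dimension one. So $\mathcal J(\lambda D)$ is either trivial or the maximal ideal of a single point $z_0$. Since $D$ is invariant under $\iota$, such a point is fixed by $\iota$, which means $z_0=(\pm1,\pm1)$. The differential of $\iota$ at $z_0$ is $-I$. From $v_j\circ\iota=v_j$ we get $dv_j(z_0)=0$, and hence $H(z_0)=0$.

Both cases give the same conclusion.

**Lemma 3.** *At every point of $D\cap(\mathbb C^*)^2$, the germ of $H$ belongs to $\mathcal J(\lambda D)$.*

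### 3.4 Back to real frequencies

The torus $\mathbb T^2$ is the real locus of $X$ for the conjugation $z_j\mapsto1/\bar z_j$, and this conjugation preserves $D$. Choose a log resolution $\pi$ by blowing up real points and conjugate pairs of points. Then blow up each real point at which two components exchanged by conjugation cross. After this, every component through a real point is itself real.

Near each real point above $\{F=0\}$ there are now real analytic coordinates $u_1,u_2$ in which

$$F\circ\pi=(\text{unit})\,u_1^{N_1}u_2^{N_2},\qquad \operatorname{Jac}\pi=(\text{unit})\,u_1^{k_1}u_2^{k_2}.$$

By Lemma 3, $H\circ\pi$ is divisible by a monomial $u_1^{e_1}u_2^{e_2}$ with $e_i+k_i\ge\lfloor\lambda N_i\rfloor>\lambda N_i-1$. The pulled-back integrand of (8) is thus $O(\prod_i|u_i|^{e_i+k_i-\lambda N_i})$, which is locally integrable. The real locus upstairs is compact, and $\pi$ maps it diffeomorphically onto $\mathbb T^2$ outside sets of measure zero. This proves (8).

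From (8) we get $\int_{F\le t}|H|=O(t^\lambda)$. Also $r=\sqrt t\le t^\lambda$, because $m\ge2$. So (7) gives $|E_n|=O(n^{2-\lambda(1-\varepsilon)})$, and $\lambda$ may be arbitrarily close to $1/m$.

Finally, $F$ is at most quadratic near one of its zeros, so $\|g_n\|^2=\int(1-F)^n\ge c/n$. The support of $g_n$ has $O(n^2)$ pixels. Negligible values therefore remain negligible after we sum them and divide by $\|g_n\|$.

**Theorem 2.** *Let $k\ge3$ and let $w$ be any nonzero real $k\times k$ kernel. For all $\varepsilon,B>0$ there are a constant $C=C(w,\varepsilon,B)$ and sets $E_n$ such that*

$$|E_n|\le Cn^{2-1/(k-1)+\varepsilon},\qquad \sum_{p\notin E_n}|g_n(p)|\le Cn^{-B}\|g_n\|.$$

*In particular, $A_\gamma(g_n)=O(n^{2-1/(k-1)+\varepsilon})$ for every fixed $0<\gamma<1$. For odd $k$, the exponent in Theorem 1 is optimal.*

**Remarks:** (1) Theorem 2 also bounds the number of pixels above any threshold of the form $n^{-B}\|g_n\|$. It therefore does not depend on our choice of energy as the measure of impact.

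(2) Separable kernels cannot be optimal. For a normalized one-dimensional factor that is not a monomial, $F$ is even and has at most $2m$ zeros with multiplicity. A zero other than $0,\pi$ thus has order at most $m$. At $0$ or $\pi$ the order can be $2m$, but $\theta'$ is even about these points. In both cases $\theta'$ maps the nearby part of $\{F\le t\}$ into an interval of length $O(t^{1/m})$. So $R_t$ is covered by $O(1)$ squares of that side, and the ERF area is $O(n^{2-2/(k-1)+\varepsilon})$. For $k=3$ this is no better in exponent than positive weights.

## 4 Untying the Layers

Unrestricted untied layers can fill the theoretical receptive field, by the factorization idea used in [5]. The polynomial $1+z+\dots+z^{2n}$ is a product of $n$ real quadratics, so $n$ separable $3\times3$ layers can produce a constant gradient on the whole field. We now show that filling the field forces the gradient to vanish faster than any power of $n$, once each layer is normalized.

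Let $g=w_1*\dots*w_n$, where $|V_l|\le1$ for every $l$. Constants in this section do not depend on the kernels. Take $t,r$ as in Lemma 1.

**Removing layers of small gain.** Fix a smooth partition of unity subordinate to discs so small that every possible $F_l$ varies by at most $\frac14$ on each. Consider one disc, with cutoff $\chi$. Call a layer *bad* if $F_l>\frac12$ somewhere on the disc. Then $F_l>\frac14$ throughout the disc. If more than $n^\varepsilon$ layers are bad, the contribution of the disc is negligible.

Otherwise, form $\Phi,v,h$ from the remaining layers as in Section 2.1. The contribution of the disc is $h$ convolved with the bad kernels. The convolution of the bad kernels has support radius $O(n^\varepsilon)$ and $\ell^2$ norm at most $1$, hence $\ell^1$ norm $O(n)$. By Lemma 1, the contribution is negligible unless $p/n$ is within $O(r)$ of $v(\{\Phi\le t\}\cap\operatorname{supp}\chi)$.

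**Bounding the phase.** Let $M_l=\max F_l$ and $M=\max\Phi$, with maxima over $\mathbb T^2$. We claim that $|\nabla^2\theta_l|\le CM_l^{1/(2m)}$ on the disc for each remaining layer. This is immediate if $M_l=0$ or if $M_l$ exceeds a fixed constant.

For small $M_l>0$, put $R=cM_l^{-1/(2m)}\ge8$, with $c$ small. Then $|F_l|<1$, and so $V_l\ne0$, on $\{1/R\le|z_1|,|z_2|\le R\}$. As in (9), the functions $d_jV_l/V_l$ are bounded on $\{2/R\le|z_1|,|z_2|\le R/2\}$. Their Laurent coefficients of index $q$ are therefore $O((R/2)^{-|q_1|-|q_2|})$, and their derivatives on $\mathbb T^2$ are $O(1/R)$. Their real parts are the components of $\nabla\theta_l$, so the claim follows.

Each $M_l$ is at most a constant times the mean of $F_l$, so $\frac1n\sum_lM_l\le CM$. By concavity, $v$ is $C\kappa$-Lipschitz on the disc, where $\kappa=M^{1/(2m)}$.

**Counting pixels.** If $\kappa\le r$, the disc accounts for $O(n^2r^2)$ pixels. Suppose $\kappa>r$, and fix $0<\lambda<1/(2m)$.

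A nonzero trigonometric polynomial $f$ of degree at most $m$ in one variable has at most $2m$ roots $z_j\in\mathbb C^*$, and

$$|f(x)|\ge(\max|f|)\prod_j\frac{|e^{ix}-z_j|}{1+|z_j|}.$$

Hölder's inequality gives $\int|f|^{-\lambda}\le C(\max|f|)^{-\lambda}$. Let $(x_0,y_0)$ maximize $\Phi$. Applying the last bound in $x$ and then in $y$ gives

$$\int\Phi^{-\lambda}\le C\int\Phi(x_0,y)^{-\lambda}dy\le C'M^{-\lambda}.$$

Cover $\{\Phi\le t\}$ by grid squares of side $\Theta(r/\kappa)$. By (2), $\sqrt\Phi$ is $C\sqrt M$-Lipschitz, and $\sqrt M\le\kappa$. So the squares lie in $\{\Phi\le Ct\}$, and their number is at most

$$C\kappa^2r^{-2}(t/M)^\lambda\le Ct^\lambda r^{-2}.$$

Each square accounts for $O(n^2r^2)$ pixels. Summing over the discs, $g$ is negligible outside a set of $O(n^2t^\lambda)$ pixels. Letting $\lambda$ approach $1/(2m)$ gives our last result.

**Theorem 3.** *Let $k\ge3$, let $\varepsilon,B>0$, and let $0<\gamma<1$. Suppose $w_1,\dots,w_n$ are real $k\times k$ kernels whose convolution operators have norm at most $1$ on $\ell^2$, and that $g=w_1*\dots*w_n$ satisfies $\|g\|\ge n^{-B}$. Then*

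$$A_\gamma(g)\le C(k,\varepsilon,B,\gamma)\,n^{2-1/(2k-2)+\varepsilon}.$$

The kernels of Theorem 1 satisfy these hypotheses with $B=1$ for large $n$, since they have $\|g_n\|=\Theta(n^{-1/(2k-2)})$.

## 5 Discussion

**Connection to convolution powers.** It is classical that signed kernels can have non-Gaussian powers. Thomée [6] classified the maxima of a one-dimensional symbol in his study of difference schemes. Diaconis and Saloff-Coste [7] and Randles and Saloff-Coste [8] developed the one-dimensional limit theory. Products of one-dimensional kernels give exponents of at most $2-2/(k-1)$, by Remark (2).

In higher dimensions, the estimates and limit theorems of [9, 10, 11, 12] concern isolated maxima with suitable weighted-homogeneous leading terms. They give finer pointwise information than we do for those kernels. Our extremal kernels attain their maximal gain on a circle, and Theorem 2 allows any set of maxima. To our knowledge, the optimal exponent for a given two-dimensional window had not been determined.

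**Sources of the methods.** Reading $\nabla\theta$ as a group velocity is standard in numerical analysis [13], and Lemma 1 is the usual nonstationary phase argument. The bound on the length of $Z$ in Section 3.3 follows the proof of the Kollár–Shokurov connectedness principle. The passage from complex to real integrability follows the comparison of real and complex log canonical thresholds [14]. The new step is to show that the Hessian determinant of the phase lies in the multiplier ideal of $1-|V|^2$ for every exponent below $1/(k-1)$.

**Connection to CNN design.** Our kernels are specially tuned, so they do not conflict with the experiments on random weights in [1]. The upper bounds concern linear networks with one channel. With several channels a layer can be unitary without being a shift, and quantum walks show that such layers can spread over a region of area $\Theta(n^2)$ [15]. We make no claim about nonlinear networks.

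## 6 Conclusion

In a linear single-channel network that repeats one real kernel of odd size $k\ge3$, negative weights raise the best exponent of the ERF area from $1$ to exactly $2-1/(k-1)$. Two gaps in the exponent remain. For even $k\ge4$, our results place the optimum between $2-1/(k-2)$ and $2-1/(k-1)$. For untied normalized layers of odd size with polynomially decaying gradient, they place it between $2-1/(k-1)$ and $2-1/(2k-2)$.
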